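# A RELAXED NULL SPACE METHOD AND THE LIMITS OF ACCURACY FOR THE EQUALITY CONSTRAINED LEAST SQUARES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Two first order error bounds are known for the full rank least squares problem with equality constraints: a standard one, used in practice, and a sharp one given by the condition number. We ask whether any algorithm meets them. The null space method meets neither: its error can be of order 1 when both bounds are of order $u^{1/2}$, where $u$ is the unit roundoff. We give a relaxed null space method that works in the same precision and enforces the constraints only to their noise level. Provided that the standard bound times a polynomial in the dimensions is small, this method is backward stable and its error is at most a constant multiple of that product, even if the data have been rounded. No algorithm that sees only rounded data can meet the sharp bound for all problems with condition number above a large multiple of $u^{-1/2}$. Below a small multiple of $u^{-1/2}$ the sharp bound can be met, though we do not show that this can be done efficiently.

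*Key words:* Constrained least squares problem, null space method, forward stability, condition number, method of weighting, discrepancy principle

*AMS subject classification:* 65F20, 65G50

## 1 The LSE problem and its error bounds.

Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{p\times n}$, with $1\le p<n\le m+p$, and write $\|\cdot\|$ for the 2-norm. Our subject is the problem

$$\text{LSE}:\qquad \min_{Bx=d}\|b-Ax\|. \tag{1.1}$$

We assume throughout that

$$\operatorname{rank}(B)=p,\qquad \operatorname{null}(A)\cap\operatorname{null}(B)=\{0\},\qquad x\ne0, \tag{1.2}$$

where $x$ is the solution. Together with its residual $r$ and Lagrange multiplier $\lambda$, it is determined by the augmented system

$$Bx=d,\qquad r+Ax=b,\qquad B^T\lambda+A^Tr=0. \tag{1.3}$$

With $P=I-B^+B$, put

$$H=(AP)^+,\qquad K=B_A^+=(I-HA)B^+,\qquad G=HH^T,\qquad N=AK.$$

Then $AH$ is the orthogonal projector onto $\operatorname{range}(AP)$, and

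$$BK=I,\quad BH=0,\quad KB+HA=I,\quad AG=H^T,\quad Hr=0,\quad \lambda=-N^Tr. \tag{1.4}$$

We say that data $(A',B',b',d')$ are *within $\eta$* of $(A,B,b,d)$ if

$$\|A'-A\|_F\le\eta\|A\|_F,\quad \|B'-B\|_F\le\eta\|B\|_F,\quad \|b'-b\|\le\eta\|b\|,\quad \|d'-d\|\le\eta\|d\|.$$

The condition number, cond, is the limit as $\eta\to0$ of the largest value of $\|x'-x\|/(\eta\|x\|)$ over such data, where $x'$ is their solution. Scaling $b$ and $d$ shows that $\operatorname{cond}\ge1$.

Cox and Higham [3] prove that the null space method is stable and give two first order perturbation bounds. Their *sharp bound* is within a factor 4 of $u\operatorname{cond}$. Their *standard bound*, which goes back to Eldén [6], has the practical form

$$\text{lse\_err}=u\left[\kappa_A(B)+\kappa_B(A)\Big(\frac{\|b\|}{\|A\|_F\|x\|}+1\Big)+\kappa_B(A)^2\Big(\frac{\|B\|_F}{\|A\|_F}\|N\|+1\Big)\frac{\|r\|}{\|A\|_F\|x\|}\right],$$

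where $\kappa_A(B)=\|B\|_F\|K\|$ and $\kappa_B(A)=\|A\|_F\|H\|$. A bound of this kind is documented for LAPACK [1]. We work with

$$\chi=\kappa_A(B)+\kappa_B(A)+\kappa_B(A)^2\,\frac{\|A\|_F\|r\|+\|B\|_F\|\lambda\|}{\|A\|_F^2\|x\|}, \tag{1.5}$$

which by (1.4) satisfies $u\chi\le\text{lse\_err}$.

Both bounds discard terms of order $u^2$. Without constraints these terms are harmless, by Wedin's theorem [17]. With constraints they are not, and so we ask: *is there any algorithm whose error obeys these bounds?* We say that an algorithm *meets* a bound if, for some polynomial $\pi$ in the dimensions, its relative error is at most $\pi$ times the bound whenever this product is sufficiently small. The answers are as follows.

1. The null space method of [3] meets neither bound, even for floating point data (Theorem 5.1).
2. A modification of one of its steps gives a backward stable method that meets the bound $u\chi$, and hence the standard bound, for exact or rounded data (Corollary 3.2 and Theorem 4.5). When its guarantee applies, it also computes the line through $x$ to within the sharp bound.
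3. No algorithm that sees only rounded data meets the sharp bound. The obstruction begins at condition numbers of order $u^{-1/2}$, and not earlier (Theorem 5.2 and Corollary 5.4).

Later work on the LSE problem has refined the first order theory [5, 9], established row-wise backward stability [4], and developed iterative refinement in mixed precision [7]. Normwise backward stability does not give the second result, and neither does solving the stored problem exactly, as Section 5 shows. We know of no earlier algorithm proved to meet either bound in the above sense, and of no earlier impossibility result for this problem. Beltrán, Noferini and Vannieuwenhoven [2] show in a general setting that backward stability implies forward stability when the condition number varies slowly. Our examples are problems on which it varies quickly.

The ingredients of our method are familiar. It is a form of the method of weighting [14, 15, 16], written with slack variables as in regularized optimization [13], and the weight is chosen by Morozov's discrepancy principle [11]. Weighting is normally regarded as an approximation to the constrained problem. The new point is that a suitable finite weight can be much more accurate than an infinite one.

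The method is described in Section 2 and its rounding errors are analyzed in Section 3. Section 4 bounds its forward error. Section 5 contains the examples and the results on the sharp bound.

## 2 The relaxed null space method.

The generalized QR factorization [3, Thm. 2.1] provides orthogonal $U$ and $Q$ such that

$$U^TAQ=\begin{bmatrix}L_{11}&0\\L_{21}&L_{22}\end{bmatrix},\qquad BQ=[\,S\ \ 0\,],\qquad L_{11}=\begin{bmatrix}0\\L_0\end{bmatrix}. \tag{2.1}$$

Here $S\in\mathbb R^{p\times p}$ and $L_{22}$ are nonsingular and lower triangular, and $L_0$ has $\min(p,m-n+p)$ rows. Partition $c=U^Tb$ into blocks $c_*,c_0,c_2$, matching the zero rows of $L_{11}$, the rows of $L_0$ and the rows of $L_{22}$. The *GQR method* is the version of the null space method that solves

$$Sy_1=d,\qquad L_{22}y_2=c_2-L_{21}y_1,$$

and returns $Qy$, where $y$ has blocks $y_1,y_2$. We change only the first equation.

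ALGORITHM 2.1. *The input consists of stored data $(A',B',b',d')$ and a tolerance $0<\epsilon\le1/64$.*

1. Scale $(A',b')$ and $(B',d')$ by powers of 2 so that $\|A'\|_F$ and $\|B'\|_F$ lie in $[1/3,3/4]$. Compute (2.1) and $c$ for these data by Householder transformations.
2. For an integer $j\ge0$, *trial $j$* is the following computation with $\tau=2^{-j}$. Use the GQR method to solve the small LSE problem
$$\min_{Sy_1+\tau s=d'}\left\|\begin{bmatrix}c_0\\0\end{bmatrix}-\begin{bmatrix}L_0&0\\0&I_p\end{bmatrix}\begin{bmatrix}y_1\\s\end{bmatrix}\right\|. \tag{2.2}$$
Then solve $L_{22}y_2=c_2-L_{21}y_1$. *Accept* the trial if $\|d'-Sy_1\|\le9\epsilon\|y\|$, and otherwise *reject* it.
3. If trial 0 is accepted, keep it. Otherwise run trial $J$, where $32\epsilon\le2^{-J}<64\epsilon$, and stop with a warning if it is rejected. Bisect the integers in $[0,J]$, maintaining a rejected left endpoint and an accepted right endpoint, until the two are adjacent. Keep the right endpoint.
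4. Return $\widehat x=Qy$ for the trial that was kept.

In exact arithmetic a trial minimizes $\|b'-A'z\|^2+\tau^{-2}\|d'-B'z\|^2$. The algorithm therefore seeks a weight that is just large enough for the constraints to hold to the tolerance. The bisection does not require acceptance to be monotonic in $j$.

The large factorization is computed once. There are at most $2+\lceil\log_2J\rceil$ trials, which means at most eight in IEEE double precision if $\epsilon\ge u$. Each costs $O(p^3+n^2)$ flops.

## 3 Error analysis.

We use the standard model of floating point arithmetic, without overflow or underflow. The symbol $O(\alpha)$ denotes a scalar, vector or matrix whose norm is at most an *absolute* constant times $\alpha$. In particular, it hides no higher order terms.

Let $(A,B,b,d)$ be the true data, and let the stored data be within $\eta$ of them. Thus $\eta=0$ for exact data and $\eta=u$ for rounded data. Our assumption on the tolerance is

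$$\epsilon\ge C_0\gamma,\qquad \epsilon\chi\le10^{-6},\qquad\text{where}\quad \gamma=\eta+(mn+np+p^{5/2})u, \tag{3.1}$$

and $C_0$ is a sufficiently large absolute constant. We have not tried to optimize constants. All exact quantities, including $\chi$, refer to the true data.

Applying the scaling of step 1 to the true data changes none of $x$, $\chi$ and cond, so we assume

$$1/4\le\|A\|_F,\ \|B\|_F\le1. \tag{3.2}$$

Put $k=\|K\|$ and $h=\|H\|$. Then $k,h\ge1$ and $k+h\le4\chi$.

We use two facts from [3, Thm. 3.1 and its proof]. First, the solution computed by the GQR method is a perturbation of the exact solution of a problem with perturbed $A$, $B$ and $b$. All four perturbations have relative size $O((mn+np)u)$, in the Frobenius norm for the matrices. Second, equations (3.2), (3.3) and (3.5)–(3.7) of [3], combined with the errors in the data, give exactly orthogonal $\widetilde U$ and $\widetilde Q$ for which our computed quantities satisfy

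$$\begin{gathered}\widetilde U^TA\widetilde Q=\begin{bmatrix}L_{11}&0\\L_{21}&L_{22}\end{bmatrix}+O(\gamma),\qquad B\widetilde Q=[\,S\ \ 0\,]+O(\gamma),\qquad \widetilde Uc=b+O(\gamma\|b\|),\\ L_{21}y_1+L_{22}y_2=c_2+O(\gamma\|y\|),\qquad \widehat x=\widetilde Qy+O(\gamma\|y\|).\end{gathered} \tag{3.3}$$

THEOREM 3.1. *Assume* (3.1) *and* (3.2). *A trial with $32\epsilon\le\tau\le1$ does not break down. Let $\widehat x$ be the vector that step* 4 *would return from it, and put $X=\|\widehat x\|$ and $e=B\widehat x-d$. There are vectors $\widehat\lambda$ and $\widehat r$ such that, with $W=\|\widehat\lambda\|+\|\widehat r\|$,*

$$\begin{aligned} e&=f-\tau^2\widehat\lambda, & \|f\|&\le\epsilon(X+\tau W),\\ \widehat r+A\widehat x-b&=g, & \|g\|&\le\epsilon(X+\|\widehat r\|+\tau\|\widehat\lambda\|),\\ B^T\widehat\lambda+A^T\widehat r&=q, & \|q\|&\le\epsilon W.\end{aligned} \tag{3.4}$$

*The trial is accepted if $\|e\|\le8\epsilon X$ and rejected if $\|e\|>10\epsilon X$.*

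PROOF. By (1.4), the smallest singular value of $B$ is at least $1/k$, and that of the stacked matrix $[B^T,A^T]^T$ is at least $1/(k+h)$. Since $\gamma(k+h)$ is small, (3.3) shows that $L_{22}$ is nonsingular and $\|S^{-1}\|\le2k$. Hence the constraint matrix of (2.2) has smallest singular value at least $1/(2k)$. The inequality $\|y_1\|\le2k(\|Sy_1+\tau s\|+\|s\|)$ shows that the stacked matrix of (2.2) has smallest singular value at least $1/(4k)$. Both matrices keep full rank under perturbations $O(\gamma)$, so there is no breakdown.

The matrices in (2.2) have Frobenius norm $O(p^{1/2})$. The computed pair $(y_1,s)$ is therefore within relative distance $O(\gamma)$ of the exact solution of a problem whose matrices differ from those of (2.2) by $O(\gamma)$. Let $\widehat\lambda$ be the multiplier of that problem and let $r_0,\sigma$ be the blocks of its residual. Define

$$\widehat r=\widetilde U\,[\,c_*^T\ \ r_0^T\ \ 0\,]^T,\qquad \omega=X+\|s\|.$$

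Since $\|y\|=X(1+O(\gamma))$, the augmented system of that problem gives

$$Sy_1+\tau s=d'+O(\gamma\omega), \tag{3.5}$$

$$r_0+L_0y_1-c_0,\ \ \sigma+s\ =\ O(\gamma(\|b\|+\omega)), \tag{3.6}$$

$$S^T\widehat\lambda+L_0^Tr_0,\ \ \tau\widehat\lambda+\sigma\ =\ O(\gamma(W+\|\sigma\|)). \tag{3.7}$$

From (3.3) and (3.6), $g=O(\gamma(\|b\|+\omega))$. As $b=\widehat r+A\widehat x-g$, this implies $\|b\|=O(\|\widehat r\|+\omega)$. The second relation in (3.7) gives $\sigma=O(W)$, and then $\sigma=-\tau\widehat\lambda+O(\gamma W)$. Inserting this in the second relation in (3.6), we obtain

$$s=\tau\widehat\lambda+O(\gamma(W+X)).$$

Because $\gamma\le\tau$, it follows that $s=O(\tau\|\widehat\lambda\|+\gamma\|\widehat r\|+\gamma X)$. Hence $g=O(\gamma(X+\|\widehat r\|+\tau\|\widehat\lambda\|))$. The first relation in (3.7) and (3.3) give $q=O(\gamma W)$. By (3.5), $d'=O(\omega)$, so $d-d'=O(\gamma\omega)$ and

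$$e=-\tau s+O(\gamma\omega)=-\tau^2\widehat\lambda+O(\gamma(X+\tau W)).$$

These estimates imply (3.4) when $C_0$ is large enough.

Finally, $\|d\|\le X+\|e\|$. The computed left side of the acceptance test is therefore $\|e\|+O(\gamma(X+\|e\|))$, and the computed right side is $9\epsilon X(1+O(\gamma))$. This proves the last assertion. □

Relaxing the constraints does not cost backward stability. The following result has the form of [3, Thm. 3.2].

COROLLARY 3.2. *Under the assumptions of Theorem* 3.1, *the vector $\widehat x$ from an accepted trial solves the LSE problem with data $(A+\Delta A,B+\Delta B,b+\Delta b,d+\Delta d)$, where*

$$\|\Delta A\|_F,\ \|\Delta B\|_F=O(\epsilon),\qquad \Delta b=O(\epsilon(\|b\|+\|\widehat x\|)),\qquad \Delta d=O(\epsilon\|\widehat x\|).$$

PROOF. We have $\tau\|\widehat\lambda\|\le(\|e\|+\|f\|)/\tau\le11X/32+\epsilon W$. Since $\epsilon\le\tau/32$, this gives $\tau\|\widehat\lambda\|\le X+\|\widehat r\|$. Thus $\|g\|\le2\epsilon(X+\|\widehat r\|)$, and so $g=O(\epsilon(\|b\|+X))$. Set

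$$\begin{bmatrix}\Delta B\\\Delta A\end{bmatrix}=-\frac{1}{\|\widehat\lambda\|^2+\|\widehat r\|^2}\begin{bmatrix}\widehat\lambda\\\widehat r\end{bmatrix}q^T,$$

or zero if $W=0$. With $\Delta d=e+\Delta B\widehat x$ and $\Delta b=g+\Delta A\widehat x$, the vectors $\widehat\lambda,\widehat r,\widehat x$ satisfy (1.3) for the perturbed data. □

## 4 Perturbation theory.

In this section (3.2) remains in force. All our relations are homogeneous in the vectors, so we also take $\|x\|=1$. Put

$$\Lambda=\|r\|+\|\lambda\|,\qquad \chi_0=k+h+h^2\Lambda,\qquad R=I-xx^T.$$

Then $\chi\le\chi_0\le4\chi$. The first lemma is Eldén's formula for the inverse of the matrix in (1.3), in the form given in [3, Lemma 4.1].

LEMMA 4.1. *If $B\widehat x=d+e$, $\widehat r+A\widehat x=b+g$ and $B^T\widehat\lambda+A^T\widehat r=q$, then*

$$\begin{aligned}\widehat\lambda-\lambda&=N^TNe-N^Tg+K^Tq,\\ \widehat r-r&=-Ne+(I-AH)g+H^Tq,\\ \widehat x-x&=Ke+Hg-Gq.\end{aligned}$$

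In particular, the first order change in $x$ caused by a perturbation of the data is

$$\dot x=K(\Delta d-\Delta Bx)+H(\Delta b-\Delta Ax)+G(\Delta B^T\lambda+\Delta A^Tr). \tag{4.1}$$

The exact change has the same form, with the *perturbed* solution, residual and multiplier on the right. The multiplier is the source of the trouble. Its change contains the term $N^TN\Delta Bx$, which can be far larger than $\Lambda$. We shall see that Algorithm 2.1 keeps the multiplier under control. First we compare $\chi$ with cond.

LEMMA 4.2. *Each of*

$$h,\qquad h^2\|r\|,\qquad \|B^+\|,\qquad \|\lambda\|\|GR\|,\qquad \|RK\|,\qquad k\|B^+d\|$$

*is $O(\operatorname{cond})$, and so is $k$ if $r=0$. Moreover, $\chi$ lies between two absolute constant multiples of $\operatorname{cond}+\kappa_A(B)$.*

PROOF. A perturbation of $A$ or $B$ alone, of Frobenius norm 1, has $\|\dot x\|\le4\operatorname{cond}$. Let $v$ and $w$ be unit vectors. We omit any of the following choices that would require division by zero, since the corresponding claim is then trivial.

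- If $\Delta A=wx^T$ with $w\in\operatorname{range}(AP)$, then $\dot x=-Hw$. If $\Delta A=rv^T/\|r\|$, then $\dot x=\|r\|Gv$. These bound $h$ and $h^2\|r\|$.
- If $\Delta B=\lambda v^T/\|\lambda\|$, then $\dot x=\|\lambda\|Gv-(v^Tx)K\lambda/\|\lambda\|$. Taking $v\perp x$ bounds $\|\lambda\|\|GR\|$. General $v$ gives $h^2\|\lambda\|\le4\operatorname{cond}+k$.
- If $\Delta B=wx^T$, then $\dot x=-Kw+(w^T\lambda)Gx$. Since $B\dot x=-w$, this bounds $\|B^+\|$. Multiplying by $R$ and using the previous item bounds $\|RK\|$. If $r=0$, then $\lambda=0$ and we obtain a bound for $k$.
- If $\Delta B=wv^T$ with $v=B^+d/\|B^+d\|$, then $Gv=0$ and $\dot x=-\|B^+d\|Kw$. This bounds $k\|B^+d\|$.

It follows that $\chi_0=O(\operatorname{cond}+k)$. Conversely, $\operatorname{cond}=O(\chi_0)$ by (4.1), because $\|d\|\le1$ and $\|b\|\le1+\|r\|$. □

Thus $\chi$ can greatly exceed cond only if $r\ne0$ and $x$ is close to $\operatorname{null}(B)$.

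The next two lemmas concern a single trial. They use the assumptions and notation of Theorem 3.1.

LEMMA 4.3. *Every trial satisfies*

$$W\le2\Lambda+5\epsilon X/\tau^2,\qquad \|e\|\le7\epsilon X+3\tau^2\Lambda, \tag{4.2}$$

$$\|\widehat x-x\|\le k\|e\|+\epsilon hX+2\epsilon h^2W. \tag{4.3}$$

PROOF. Put $D=(I+\tau^2N^TN)^{-1}$ and $v=\lambda+K^Tq$. Substituting $e=f-\tau^2\widehat\lambda$ in the first identity of Lemma 4.1 gives

$$\widehat\lambda=D(v+N^TNf-N^Tg),\qquad e=D(f-\tau^2v+\tau^2N^Tg).$$

The singular value decomposition of $N$ shows that

$$\|D\|\le1,\qquad \|ND\|\le\frac1{2\tau},\qquad \|DN^TN\|,\ \|NDN^T\|\le\frac1{\tau^2}.$$

Therefore

$$\|\widehat\lambda\|\le\|v\|+\frac{\|f\|}{\tau^2}+\frac{\|g\|}{2\tau},\qquad \|Ne\|\le\frac{\|f\|}{2\tau}+\frac\tau2\|v\|+\|g\|.$$

The second identity of Lemma 4.1 gives $\|\widehat r\|\le\|r\|+\|Ne\|+\|g\|+h\|q\|$. Adding, and using $\tau\le1$ and (3.4), we find

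$$\begin{aligned}W&\le\tfrac32\Lambda+\tfrac32\|f\|/\tau^2+\tfrac52\|g\|/\tau+\tfrac32\chi_0\|q\|\\&\le\tfrac32\Lambda+4\epsilon X/\tau^2+\big(4\epsilon/\tau+\tfrac32\epsilon\chi_0\big)W.\end{aligned}$$

The last coefficient is below $0.13$, which proves the bound for $W$. The bound for $e$ follows from

$$\|e\|\le\|f\|+\tau^2W\le\epsilon X+\tfrac{33}{32}\tau^2W.$$

Inequality (4.3) follows from the third identity of Lemma 4.1, since $h\ge1$. □

LEMMA 4.4. *If a trial is rejected, then $\epsilon<6\tau^2\Lambda$.*

PROOF. Rejection implies $\|e\|>8\epsilon X$, so $\epsilon X<3\tau^2\Lambda$ by (4.2). Using (4.2) again, $W\le17\Lambda$ and $\|e\|\le24\tau^2\Lambda$. Suppose that $6\tau^2\Lambda\le\epsilon$. Then $X<1/2$ and $\|e\|\le4\epsilon$, and (4.3) gives

$$\|\widehat x-x\|\le\epsilon(4k+h+34h^2\Lambda)\le34\epsilon\chi_0<1/2.$$

This contradicts $X<1/2$ and $\|x\|=1$. □

We can now prove the main result.

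THEOREM 4.5. *Let the stored data be within $\eta$ of an LSE problem satisfying* (1.2), *and let the tolerance satisfy* (3.1). *Then Algorithm* 2.1, *run in floating point arithmetic, returns a vector $\widehat x$ with*

$$\frac{\|\widehat x-x\|}{\|x\|}\le1000\,\epsilon\chi,\qquad \sin\angle(\widehat x,x)=O(\epsilon\operatorname{cond}). \tag{4.4}$$

*In the normalization of this section, every $z\in\mathbb R^n$ satisfies*

$$|z^T(\widehat x-x)|=O(\epsilon)\big(\|K^Tz\|+\|H^Tz\|+\Lambda\|Gz\|\big). \tag{4.5}$$

PROOF. By Lemma 4.4, a rejected trial has

$$\tau^2>\frac{\epsilon}{6\chi_0}\ge\frac{\epsilon^2}{24\cdot10^{-6}}>(64\epsilon)^2.$$

So trial $J$ is accepted whenever it is run, and the algorithm returns a vector.

For the trial that is kept, either $\tau=1$ or the trial with parameter $2\tau$ was rejected. In both cases $\epsilon/\tau^2\le\epsilon+24\Lambda$, by Lemma 4.4. Acceptance and (4.2) now give

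$$\|e\|\le10\epsilon X,\qquad W\le2\Lambda+5X(\epsilon+24\Lambda). \tag{4.6}$$

Substituting in (4.3) and using $10\epsilon h\le1$,

$$\|\widehat x-x\|\le\epsilon X(10k+2h+240h^2\Lambda)+4\epsilon h^2\Lambda\le240\epsilon\chi_0X+4\epsilon\chi_0.$$

Since $X\le1+\|\widehat x-x\|$, we conclude that $\|\widehat x-x\|\le250\epsilon\chi_0$. This is the first part of (4.4).

In particular $1/2\le X\le2$, so (4.6) gives $W=O(\Lambda+\epsilon)$. By Lemma 4.1,

$$|z^T(\widehat x-x)|=O(\epsilon)\big(\|K^Tz\|+(1+\Lambda)\|H^Tz\|+(\Lambda+\epsilon)\|Gz\|\big).$$

From $H^T=AG$ and $G=HH^T$ we have $\|H^Tz\|\le\|Gz\|\le h\|H^Tz\|$, and (4.5) follows. For unit $z\perp x$, the right side of (4.5) is $O(\epsilon\operatorname{cond})$ by Lemma 4.2. Hence $\sin\angle(\widehat x,x)=\|R\widehat x\|/X=O(\epsilon\operatorname{cond})$. □

Taking $\epsilon=C_0\gamma$ with $\eta\le u$ shows that the method meets the standard bound. By (4.5), each component of $x$ also meets its own first order bound of standard form. By Lemma 4.2, the method meets the sharp bound on problems with $r=0$, and on problems with $\|B^+d\|$ at least a fixed fraction of $\|x\|$.

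Two qualifications are in order. The bound involves the true $\chi$, so it is an a priori guarantee and not a computable certificate. Also, the method deliberately permits an error of order $\epsilon\kappa_A(B)$. With a pessimistic tolerance it may therefore be less accurate than the GQR method on benign problems.

## 5 Examples and the limits of accuracy.

We now assume binary arithmetic with rounding to nearest. Our first example shows that the relaxation is needed. The GQR method is taken without pivoting. The Householder vector for a column $a$ is $v=a+\operatorname{sign}(a_1)\|a\|e_1$, with $\operatorname{sign}(0)=1$, and the reflection is applied as $z\mapsto z-(2/v^Tv)(v^Tz)v$.

THEOREM 5.1. *Let $t=u/4$, let $\delta$ be a power of* 2 *with $t^{1/2}\le\delta\le1/2$, and let*

$$A=\begin{bmatrix}t/\delta&0&1\\\delta&0&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\\delta\end{bmatrix},\qquad B=\begin{bmatrix}0&1&0\\t&1&\delta\end{bmatrix},\qquad d=0.$$

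*Then* $u\operatorname{cond}$ *and* lse_err, *evaluated exactly, are $O(u/\delta)$. The relative error of the GQR method is at least $u^2/(64\delta^4)-O(u/\delta)$.*

PROOF. Direct verification gives $x=(1,0,-t/\delta)^T$, $r=0$, $H=xe_2^T/\delta$ and

$$K=\begin{bmatrix}0&0\\1&0\\-1/\delta&1/\delta\end{bmatrix}.$$

This proves the first claim.

The first Householder vector for $B^T$ is $(1,1,0)^T$. Its computed inner product with the second column is $fl(1+t)=1$, so the last two entries of that column become exactly $0$ and $\delta$. The second Householder vector is then $(0,\delta,\delta)^T$. The product $Q$ of the two reflections satisfies $Qe_3=e_1$.

Since $d=0$, the computed $y_1$ is zero. The remaining steps solve $\min\|b-ay_2\|$ for $a=Ae_1=(t/\delta,\delta)^T$, with backward errors $O(u)$ in $a$ and $O(u\delta)$ in $b$. Put $\varphi=t/\delta^2\le1$. As $\|a\|\ge\delta$,

$$\widehat x_1=\frac{a^Tb}{a^Ta}+O(u/\delta)=\frac1{1+\varphi^2}+O(u/\delta).$$

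Hence $|\widehat x_1-x_1|\ge\varphi^2/2-O(u/\delta)$, while $\|x\|\le2$. □

Both bounds thus fail once $1/\delta$ is much larger than $u^{-1/3}$. For $u=2^{-53}$ and $\delta=2^{-27}$, the formulas in the proof give an error of about $0.2$, while $\text{lse\_err}\approx4.5\times10^{-8}$.

The loss of the entry $t$ is the effect described by Powell and Reid [12], and pivoting would rescue this instance. It cannot help when the data are rounded. Take $\delta$ a power of 2 with $\delta^2$ just below $u$, and

$$A=\begin{bmatrix}0&1&\delta\\0&0&\delta\end{bmatrix},\qquad b=\begin{bmatrix}0\\\delta\end{bmatrix},\qquad B=\begin{bmatrix}1&0&1\\1&\delta&1+\delta^2\end{bmatrix},\qquad d=0.$$

Here $x=(-1,-\delta,1)^T$, $r=0$ and $\chi=O(1/\delta)$. The exact solution of the rounded problem is $(-1/2,0,1/2)^T$. For small $u$, Algorithm 2.1 recovers $x$ from the same rounded data with error $O(u^{1/2})$.

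We turn to the sharp bound. Comparing two problems that yield the same data is a standard device of optimal recovery [10].

THEOREM 5.2. *Let $\delta$ be a power of* 2 *with $\delta^2\le u/4$. The two problems*

$$A=\begin{bmatrix}0&1&0\\0&0&\delta\end{bmatrix},\qquad b=\begin{bmatrix}-2\delta\\0\end{bmatrix},\qquad B_\pm=\begin{bmatrix}1&0&1\\1&\delta&1\pm\delta^2\end{bmatrix},\qquad d=0$$

*round to the same data, and both have condition number of order $1/\delta$. Every vector has relative error at least $0.9$ for one of them.*

PROOF. Both numbers $1\pm\delta^2$ round to 1. The system (1.3) is satisfied by

$$x=(\mp1,-\delta,\pm1)^T,\qquad r=(-\delta,\mp\delta)^T,\qquad \lambda=(-1,1)^T.$$

The two solutions are $2\sqrt2$ apart and have norm $(2+\delta^2)^{1/2}$, which proves the last claim.

The null space of $B_\pm$ is spanned by $x$, and $\|Ax\|^2=2\delta^2$. Hence $H=x(Ax)^T/(2\delta^2)$ and $G=xx^T/(2\delta^2)$. The matrix

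$$Y=\begin{bmatrix}1&0\\-1/\delta&1/\delta\\0&0\end{bmatrix}$$

is a right inverse of $B_\pm$, so by (1.4),

$$K=Y-HAY=Y+\frac{x\lambda^T}{2\delta^2}.$$

The terms of order $\delta^{-2}$ now cancel in (4.1):

$$-K\Delta Bx+G\Delta B^T\lambda=-Y\Delta Bx.$$

Since $\Delta d=0$, and $\|Y\|$, $\|H\|$ and $\|G\|\|r\|$ are $O(1/\delta)$, we have $\operatorname{cond}=O(1/\delta)$. Lemma 4.2 gives the matching lower bound. □

For the largest admissible $\delta$, the sharp bound is of order $u^{1/2}$, yet one of the two errors is of order 1 whatever algorithm and internal precision are used. The two solutions span almost the same line, in keeping with the angle estimate in (4.4).

The example also shows that the standard bound can exceed the sharp one by a factor of order cond, since $\kappa_A(B)$ is of order $\delta^{-2}$. Grcar [8] exhibits a similar cancellation for indefinite least squares problems. Here the larger bound is justified: the term $\kappa_A(B)$, which is all that separates $\chi$ from cond, cannot be dropped from Theorem 4.5 and its hypothesis.

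It remains to show that the threshold $u^{-1/2}$ is the right one. The following estimate assumes only that the two given problems are well conditioned. Problems between them may be much worse conditioned.

THEOREM 5.3. *There is an absolute constant $\theta_0>0$ with the following property. Let two LSE problems satisfy* (1.2), *let one be within $\eta$ of the other, and let both have condition number at most $\kappa$. If $\eta\kappa^2\le\theta_0$, then their solutions satisfy $\|\widetilde x-x\|=O(\eta\kappa\|x\|)$.*

PROOF. A tilde marks the second problem and $\Delta$ marks a difference. After interchanging the problems if necessary, which at most doubles $\eta$, we may assume $\|\widetilde\lambda\|\le\|\lambda\|=:\ell$. Apply a common scaling so that both satisfy (3.2) and $\|x\|=1$.

We have $k\le(1+h)\|B^+\|$ and $\ell\le\|N\|\|r\|\le\|B^+\|\|r\|$. Lemma 4.2 therefore gives

$$h,\ \widetilde h,\ h^2\|r\|=O(\kappa),\qquad k,\ \widetilde k,\ h^2\ell=O(\kappa^2).$$

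For $z\in\operatorname{null}(\widetilde B)$, the identity $z=KBz+HAz$ yields

$$\|z\|\le\eta(k+h)\|z\|+h\|\widetilde Az\|.$$

Thus $\widetilde h\le2h$, and similarly $h\le2\widetilde h$. By Lemma 4.2 it follows that $h^2\|\widetilde r\|=O(\kappa\|\widetilde x\|)$. Lemma 4.1 gives

$$\Delta x=K(\Delta d-\Delta B\widetilde x)+H(\Delta b-\Delta A\widetilde x)+G(\Delta B^T\widetilde\lambda+\Delta A^T\widetilde r). \tag{5.1}$$

The right side is $O(\eta\kappa^2(1+\|\widetilde x\|))$, so $1/2\le\|\widetilde x\|\le2$ if $\theta_0$ is small.

Put $q=\Delta B^T\Delta\lambda$ and $\beta=\eta\kappa+\eta\kappa^2\|\Delta x\|$. Subtract from (5.1) the first order change (4.1), whose norm is at most $\eta\kappa$. Then do the same with the roles of the problems reversed. The results are

$$\Delta x=Gq+O(\beta),\qquad -\Delta x=\widetilde Gq+O(\beta). \tag{5.2}$$

We claim that $\Delta x=O(\beta)$. This is immediate if $\ell=0$, so let $\ell>0$.

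By Lemma 4.2, $RG=O(\kappa/\ell)$ and $RK=O(\kappa)$. If $M$ is the matrix of (1.3), the trailing block of the identity $\widetilde M^{-1}=M^{-1}-M^{-1}\Delta M\,\widetilde M^{-1}$ gives

$$\widetilde G=G-(K\Delta B+H\Delta A)\widetilde G-G(\Delta B^T\widetilde K^T+\Delta A^T\widetilde H^T).$$

Multiplying on the left by $R$, we obtain

$$R\widetilde G=O(\kappa/\ell+\eta\kappa h^2)=O(\kappa/\ell),$$

because $\eta h^2\ell=O(\theta_0)$. Both $G$ and $\widetilde G$ are symmetric positive semidefinite, so

$$G=\alpha xx^T+O(\kappa/\ell),\qquad \widetilde G=\widetilde\alpha xx^T+O(\kappa/\ell),$$

where $\alpha=x^TGx\ge0$ and $\widetilde\alpha=x^T\widetilde Gx\ge0$. Since $\|q\|\le2\eta\ell$, the relations (5.2) become

$$\Delta x=\alpha(x^Tq)x+O(\beta),\qquad \Delta x=-\widetilde\alpha(x^Tq)x+O(\beta).$$

Some convex combination of these two equations eliminates the leading terms, which proves the claim. For small $\theta_0$, the term $\eta\kappa^2\|\Delta x\|$ in $\beta$ can be absorbed on the left. □

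COROLLARY 5.4. *For each $\eta>0$ there is a function of the stored data that has relative error $O(\eta\operatorname{cond})$ whenever those data are within $\eta$ of a problem satisfying* (1.2) *and $\eta\operatorname{cond}^2\le\theta_0/12$.*

PROOF. Consider all problems satisfying (1.2) from which the stored data could have arisen with error at most $\eta$. Choose one whose condition number is at most twice the infimum, and return its solution. The chosen problem is within $3\eta$ of the true one and has condition number at most $2\operatorname{cond}$. Theorem 5.3 applies. □

To summarize, Algorithm 2.1 meets the standard bound in working precision. For rounded data the sharp bound can be met up to condition numbers of order $u^{-1/2}$, and not in general beyond. The rule in Corollary 5.4 proves existence only. We leave open whether an efficient algorithm meets the sharp bound throughout that range. In the presence of (3.1), the angle estimate in (4.4) reduces this question to the computation of a single number, $\|x\|$.
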